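\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Normalized Classifiers Are Near-Bayes Denoisers:\\ Guarantees for Discriminative Propagation in Low-Level Vision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many restoration schemes train a classifier to separate clean images from noisy ones, and then move an image along the negative gradient of that classifier. It has been unclear whether such a step approaches the image that was actually corrupted. We prove that it does, for every prior of finite variance. Consider Gaussian noise of level $\sigma$ in dimension $n$, and the cross-entropy optimal classifier whose logit has Lipschitz constant at most $\delta$. If $\kappa=\delta\sigma\sqrt n\le1$, one gradient step has total squared error at most a universal constant times $\mmse(3\sigma)+\sigma^2$, where $\mmse$ is the Bayes error. The same bound holds for Wasserstein critics. We also determine the limits of this phenomenon. For general $\kappa$, the worst-case constant is $e^{\kappa/2}$ up to a factor $O(1+\kappa)$, so normalization is necessary for accuracy. For cross-entropy, the comparison level $3\sigma$ can be replaced by any multiple of $\sigma$ above two, and by none below two.
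\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earned} modules are now a standard ingredient of iterative image restoration. The Generative, Discriminative and Corrective (GDC) framework of Liu \textit{et al.}~\cite{gdc} places two kinds side by side. Its Generative Module (GM) is a residual network fitted to noisy--clean pairs by least squares. Its Discriminative Module (DM) is the negative gradient of a classifier that sees only the labels ``noisy'' and ``clean''. Architecture Normalization (AN) bounds the Lipschitz constants of both networks, with the purpose of stabilizing the iteration.

The premise of this design is that both modules estimate a direction towards the clean image. For GM the premise is well founded, since its ideal output is the posterior mean. For DM there are three obstacles.

First, the classification loss never records which clean image produced which noisy one. A step that lowers the noise score could lead to a different clean image. Second, the unconstrained Bayes logit is a log-ratio of the noisy and clean densities. It is not even finite when clean images lie on a lower-dimensional set. Third, the available guarantees concern convergence of the iterates~\cite{gdc} or their distribution~\cite{lunz,milne}. Neither kind compares the reconstruction error with that of GM.

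\subsection{Our Contributions}

We show that normalization, at a specific scale, makes the discriminative direction correct.

\begin{itemize}
\item One step of the optimal normalized classifier is as accurate as the Bayes denoiser, up to universal factors in the error and in the noise level, plus the noise variance of one pixel (Proposition~\ref{p:main}). The prior needs no density, convexity or manifold structure. The result covers the cross-entropy and Wasserstein losses.
\item The guarantee is stable under errors in the values of the logit. It is attained asymptotically by spectrally normalized ReLU networks trained on unpaired samples (Proposition~\ref{p:net}).
\item The price of weak normalization is exponential in $\kappa=\delta\sigma\sqrt n$, with exact exponent $1/2$. No choice of step size avoids it (Proposition~\ref{p:kappa}).
\item For cross-entropy, the critical factor in the noise level is exactly two (Proposition~\ref{p:two}).
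\end{itemize}

\section{Related Works}

\subsection{Discriminative Priors}
Li \textit{et al.}~\cite{li} used a binary classifier as a prior for deblurring, and GDC~\cite{gdc} combines a classifier step with AN. The closest theory concerns Wasserstein critics. Lunz \textit{et al.}~\cite{lunz} showed, under a differentiability assumption, that an infinitesimal step decreases the Wasserstein distance to the clean law. They also showed that the distance to the data manifold is an optimal critic, provided that projection maps the noisy law exactly onto the clean law. Milne \textit{et al.}~\cite{milne} recovered the transport map from the critic when the clean law lies on a submanifold of codimension at least two. They proposed a step of length $W_1$ and tested it on denoising. These results do not bound the distance to the original image.

\subsection{Transport-Based Denoising}
Wang \textit{et al.}~\cite{wang} learn a transport map from noisy to clean images. Their comparison with supervised learning assumes that the output is independent of the noise. Two recent works~\cite{sub,int} relate the risk of the quadratic transport map to the Bayes risk after integration over all noise levels. They also record that the ratio of these risks at one common level can be unbounded. Our bound is at a single level and concerns an explicit gradient step. Moreover, the transport problem induced by cross-entropy does not have the clean and noisy laws as its marginals.

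\subsection{Normalized Networks}
AN is a form of spectral normalization~\cite{sn}. Goujon~\cite{goujon} and Murari \textit{et al.}~\cite{murari} proved that fully connected ReLU networks with weights of spectral norm at most one are dense, uniformly on compact sets, in the $1$-Lipschitz functions. The link between Lipschitz-constrained discrimination and transport is known~\cite{farnia,birrell}, and our proof starts from it. We also use Talagrand's inequality~\cite{talagrand} and the fact that posterior resampling doubles the squared error~\cite{blau}. To our knowledge, no earlier result compares a classifier gradient step with the Bayes denoiser for arbitrary priors.

\section{Fundamental Modules and Setting}

Let $p$ be any probability measure on $\R^n$ with finite second moment, and let $\gamma$ be the standard Gaussian measure. The observation is
\[
Y=X+\sigma Z,\qquad (X,Z)\sim p\otimes\gamma,
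\]
and its law is $q$. Norms are Euclidean, so the error of $Y$ itself is $n\sigma^2$.

\textbf{Generative Module:} The ideal residual is $\mathcal G(y)=\E[X\mid Y=y]-y$. Its error is
\[
\mmse(\sigma)=\E\|Y+\mathcal G(Y)-X\|^2 .
\]

\textbf{Discriminative Module:} AN restricts the logit $d:\R^n\to\R$ to be $\delta$-Lipschitz, with $\delta>0$. An \emph{optimal classifier} minimizes
\begin{equation}\label{e:ce}
\mathcal R(d)=\int\log(1+e^{-d})\,dq+\int\log(1+e^{d})\,dp
\end{equation}
over all $\delta$-Lipschitz functions. An \emph{optimal critic} instead minimizes $\E d(X)-\E d(Y)$. Both exist, and both losses use only the marginals $p$ and $q$. We put
\begin{equation}\label{e:step}
\mathcal D(y)=-\frac{\sigma\sqrt n}{\delta}\nabla d(y),\qquad
\Err(d)=\E\|Y+\mathcal D(Y)-X\|^2 .
\end{equation}
This is the DM update of~\cite{gdc}, rescaled so that its largest possible length is the typical length of the noise. The gradient exists $q$-almost everywhere by Rademacher's theorem. The dimensionless normalization level is
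\[
\kappa=\delta\sigma\sqrt n .
\]

\section{Theoretical Guarantees for the Discriminative Module}

All proofs are in the Appendix.

\subsection{Optimal Classifiers}

\begin{prop}\label{p:main}
(Near-Bayes Accuracy of DM) For every $\tau>2$ there is a constant $C_\tau$, depending only on $\tau$, with the following property. For all $n,p,\sigma,\delta$, every optimal classifier satisfies
\begin{equation}\label{e:main}
\Err(d)\le C_\tau(1+\kappa)e^{\kappa/2}\big(\mmse(\tau\sigma)+\sigma^2\big),
\end{equation}
and every optimal critic satisfies
\begin{equation}\label{e:critic}
\Err(d)\le C_\tau\big(\mmse(\tau\sigma)+\sigma^2\big).
\end{equation}
\end{prop}

\subsection{Learned Classifiers}

Closeness of two functions does not usually imply closeness of their gradients. Here accurate values are enough.

\begin{prop}\label{p:net}
(Inexact Training with AN) Let $d$ be an optimal classifier or critic, and let $\mathcal B$ be the corresponding right-hand side in Proposition~\ref{p:main}. Every $\delta$-Lipschitz $\hat d$ satisfies
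\[
\Err(\hat d)\le\mathcal B+\frac{3n\sigma}{\delta}\|\hat d-d\|_{L^2(q)} .
\]
Every sequence of $\delta$-Lipschitz functions whose losses tend to the minimum satisfies $\limsup_k\Err(d_k)\le\mathcal B$. This applies almost surely when $d_k$ minimizes, up to $o(1)$, the empirical loss on $k$ i.i.d.\ clean and $k$ i.i.d.\ noisy images, over all spectrally normalized ReLU networks multiplied by $\delta$.
\end{prop}

\subsection{Highlights and Discussions}

\textbf{The two directions agree.} By orthogonality,
\[
\E\|\mathcal D(Y)-\mathcal G(Y)\|^2=\Err(d)-\mmse(\sigma),\qquad
\E\|\mathcal G(Y)\|^2=n\sigma^2-\mmse(\sigma).
\]
Thus, if $\kappa\le1$, $n$ is large and $\mmse(3\sigma)\ll n\sigma^2$, the discriminative direction has small relative error with respect to the generative one. Since $\mathcal G=\sigma^2\nabla\log q$ by Tweedie's formula, the normalized classifier then learns the score of the noisy law.

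\textbf{Idea of the proof.} The gradient at $Y$ points away from a clean image $X'$ selected by a transport plan. This image can overfit the noise, and be closer to $Y$ than $X$ is by an amount of order $\sqrt{\mmse}$. Bounding that gain directly would leave an error of order $\sigma\sqrt{n\,\mmse}$. Lemma~\ref{l:growth} constructs a second pairing with the same gain and with displacement at the Bayes scale, so the gain cancels. Cross-entropy also reweights both marginals by functions of the unknown classifier. A balance argument on the level sets of the logit controls these weights.

\textbf{Scope.} The term $\sigma^2$ is needed. If $p$ is the point mass at $0$, then $d(y)=\delta\|y\|+\text{const}$, and $\Err(d)\to\sigma^2/2$ as $n\to\infty$. The constants $C_\tau$ are not optimized. We treat one step under white Gaussian noise, and make no claim about the full GDC iteration or the cost of training.

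\section{Applications}

The following bounds use $\tau=3$, with $\kappa\le1$ for classifiers. Their constants $C$ are universal.

\textbf{Sparse Images:} Suppose that $n\ge2$ and that $X$ has at most $k\ge1$ nonzero coefficients in a fixed orthonormal basis. Soft thresholding~\cite{dj} gives $\mmse(3\sigma)\le C\sigma^2k\log n$. Hence $\Err(d)\le C\sigma^2k\log n$, although the classifier is given neither $k$ nor the basis.

\textbf{General Image Sets:} Suppose that the support of $p$ is covered by $K$ balls of radius $\varepsilon$. The standard least-squares bound for the nearest center gives $\mmse(3\sigma)\le C(\varepsilon^2+\sigma^2\log 2K)$. A bound of the same form follows for $\Err(d)$, without the projection assumption of~\cite{lunz}.

\textbf{Unknown Noise Level:} For an optimal critic, Lemma~\ref{l:short} gives
\[
0\le\sigma\sqrt n-W_1(q,p)\le C\sqrt{\mmse(3\sigma)+\sigma^2}.
\]
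So~\eqref{e:critic} remains valid, with a larger constant, when $\sigma\sqrt n$ in~\eqref{e:step} is replaced by $W_1(q,p)$. This is the first step of the method of~\cite{milne}, which does not use $\sigma$.

\section{Theoretical Ablation Study}

We now show that the restrictions in~\eqref{e:main} are real. The lower bounds allow an oracle to choose the step size for each image:
\[
\Err_*(d)=\E\inf_{\lambda\in\R}\|Y-\lambda\nabla d(Y)-X\|^2\le\Err(d).
\]

\begin{prop}\label{p:kappa}
(Price of Weak Normalization) Fix $\kappa\ge6$ and $\sigma>0$. For all large $n$ there is a prior with $\E\|X\|^2\le11e^{-\kappa/2}n\sigma^2$ for which every optimal classifier has $\Err_*(d)\ge n\sigma^2/5$.
\end{prop}

The Bayes error at any noise level is at most $\E\|X\|^2$. Hence, for $\kappa\ge6$ and every $\tau>2$, the best factor in~\eqref{e:main} lies between $e^{\kappa/2}/60$ and $C_\tau(1+\kappa)e^{\kappa/2}$. In the example, a rare class of noise-like textures captures the gradients of the common images.

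\begin{prop}\label{p:two}
(Critical Noise Factor) Fix $\kappa>0$, $\sigma>0$ and $0<\tau<2$. There are $c>0$ and priors on $\R^n$ with $\mmse(\tau\sigma)\to0$ as $n\to\infty$, such that every optimal classifier has $\Err_*(d)\ge cn\sigma^2$ for all large $n$.
\end{prop}

\section{Conclusions}

A classifier trained only to tell clean images from noisy ones contains a near-Bayes denoiser, provided that its logit changes by $O(1)$ over the length of the noise. This justifies the discriminative direction of GDC and the gradient step of an adversarial regularizer for arbitrary priors of finite variance. It also gives architecture normalization a statistical role and identifies its scale, $\delta=O(1/(\sigma\sqrt n))$.

\appendix

\subsection{Preliminaries}

By rescaling, take $\sigma=1$. Since $\Err(d)\le4n$, we may assume $n\ge2$. In the upper bounds, $\tau>2$ is fixed and $c,C$ denote positive constants depending only on $\tau$. Put
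\[
M=\mmse(\tau)+1,\qquad r=\E\|Z\|\le\sqrt n,\qquad m(u)=\E[X\mid X+\tau Z=u].
\]
We use the following standard Gaussian facts~\cite{talagrand,blm}.
\begin{itemize}
\item[(G1)] $\E(\|Z\|-\sqrt n)^2\le2$, and $\E\|Z\|^{-1}=r/(n-1)\le2/\sqrt n$.
\item[(G2)] $\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$. If $f$ is $L$-Lipschitz, then $\E e^{f(Z)-\E f(Z)}\le e^{L^2/2}$.
\item[(G3)] $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. With the logarithmic Sobolev inequality, this gives $W_2(\nu,\gamma)\le L$ whenever $\log(d\nu/d\gamma)$ is $L$-Lipschitz.
\end{itemize}

Call a nonnegative measure $Q$ on triples $(X,Z,X')$ \emph{admissible} if its $(X,Z)$-marginal is at most $p\otimes\gamma$ and its $X'$-marginal is at most $p$. Restrictions of admissible measures are admissible. We write $Q[f;A]=\int_Af\,dQ$, omitting $A$ for the whole space, and set
\[
Y=X+Z,\qquad V=X'-X,\qquad a=\|Y-X'\|=\|Z-V\|,\qquad \Lambda=Q[\min(\|V\|^2,n)].
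\]
For a $1$-Lipschitz function $\psi$, let $\bar\psi(x)=\int\psi(x+z)\,d\gamma(z)$ and
\[
\xi=a-\|Z\|+r-\bar\psi(X')+\psi(X').
\]

\begin{lem}\label{l:growth}
For every admissible $Q$ and every $1$-Lipschitz $\psi$,
\[
\sqrt n\,Q[\xi]\ge c\Lambda-CM .
\]
\end{lem}

\begin{proof}
Since $\tau>2$, we can choose $\eta\in(0,1/4]$ with
\begin{equation}\label{e:eta}
\frac{(1-1/\tau)^2}{1+2\eta}>\frac1{\tau^2(1-\eta)} .
\end{equation}
Let $G=\{\|Z\|\le(1+\eta)\sqrt n,\ a\le(1+2\eta)\sqrt n\}$.

\emph{Step 1: Outside $G$.} We have $\bar\psi-\psi\le r$, so $\xi\ge a-\|Z\|$. On $G^c$, either this is at least $\eta\sqrt n$, or $\|Z\|-\sqrt n>\eta\sqrt n$. In both cases $\xi\ge\eta\sqrt n-C(\|Z\|-\sqrt n)^2/\sqrt n$. By (G1),
\begin{equation}\label{e:off}
\sqrt n\,Q[\xi;G^c]\ge\eta n\,Q(G^c)-C .
\end{equation}
We are done if $\theta:=Q(G)=0$. Otherwise, for the rest of this proof, $\E$ refers to the probability measure $Q|_G/\theta$, extended by auxiliary randomness. On $G$ we have $\|V\|\le3\sqrt n$. Put $v^2=\E\|V\|^2$.

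\emph{Step 2: Decoupling the noise.} Let $U=X'+\tau W$, with $W\sim\gamma$ independent. Compare the law of $(X,Z,U)$ with the reference law under which $(X,Z)\sim p\otimes\gamma$ and $U\sim N(X,\tau^2I)$ given $(X,Z)$. The chain rule and convexity bound their relative entropy by $\log(1/\theta)+v^2/(2\tau^2)$.

Under the reference law, $Z$ is independent of $(X,U)$. So the chain rule in the other order gives the same bound for $\E\,\mathrm{KL}(\operatorname{Law}(Z\mid X,U)\|\gamma)$. Apply (G3) conditionally on $(X,U)$, using a measurable choice of optimal couplings~\cite{villani}. We obtain $\tilde Z\sim\gamma$, independent of $(X,U)$, with
\begin{equation}\label{e:zeta}
\zeta^2:=\E\|Z-\tilde Z\|^2\le v^2/\tau^2+2\log(1/\theta).
\end{equation}

Using fresh randomness, draw $\tilde X$ from the conditional law of $X'$ given $(X,U)$. Then $(X,\tilde X)$ has the law of $(X,X')$ and is independent of $\tilde Z$. The vector $F=X'-\tilde X$ satisfies
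\[
\E\|F\|^2=2\E\|X'-\E[X'\mid X,U]\|^2\le2\E\|X'-m(U)\|^2\le2M/\theta,
\]
because the law of $X'$ is at most $p/\theta$.

Put $\Theta=\tilde Z/\|\tilde Z\|$ and $h=\ip{\Theta}{V}$. By independence, $\ip{\Theta}{\tilde X-X}$ has mean zero and second moment $v^2/n\le9$. Since $V=F+(\tilde X-X)$,
\begin{equation}\label{e:h}
\E h=\E\ip{\Theta}{F},\qquad \E h^2\le CM/\theta .
\end{equation}

\emph{Step 3: A competing pairing.} Let $R$ be the norm of a fresh standard Gaussian vector. Then $R\Theta\sim\gamma$ is independent of $\tilde X$, and $\tilde X$ has the law of $X'$. Therefore
\begin{align*}
\E[\bar\psi(X')-\psi(X')]&=\E[\psi(\tilde X+R\Theta)-\psi(X')]\le\E\|R\Theta-F\|\\
&\le\E\Big[R-\ip{\Theta}{F}+\frac{\|F\|^2}{2R}\Big]\le r-\E h+\frac{2M}{\theta\sqrt n}.
\end{align*}
It follows that
\begin{equation}\label{e:xi}
\E\xi\ge\E\big[\|Z-V\|-\ip{\Theta}{Z-V}\big]-\E\big[\|Z\|-\ip{\Theta}{Z}\big]-\frac{2M}{\theta\sqrt n}.
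\end{equation}

\emph{Step 4: Comparing the two terms.} Let $\Pi$ be the orthogonal projection onto $\Theta^\perp$. Every vector $u$ satisfies $\|\Pi u\|^2\le2\|u\|(\|u\|-\ip{\Theta}{u})$. Also $\Pi(Z-V)=\Pi(Z-\tilde Z)-V+h\Theta$. By the triangle inequality in $L^2$, the first expectation on the right of~\eqref{e:xi} is at least
\[
\frac{\big(v-\zeta-\sqrt{\E h^2}\big)_+^2}{2(1+2\eta)\sqrt n}.
\]
For the second, use $2\|\tilde Z\|(\|Z\|-\ip{\Theta}{Z})\le\|Z-\tilde Z\|^2$ when $\|\tilde Z\|\ge(1-\eta)\sqrt n$. The complementary event has probability at most $C/n$, and the integrand is at most $3\sqrt n$. Thus
\[
2\sqrt n\,\E\xi\ge\frac{\big(v-\zeta-\sqrt{\E h^2}\big)_+^2}{1+2\eta}-\frac{\zeta^2}{1-\eta}-\frac{CM}\theta .
\]
By~\eqref{e:zeta}, $\zeta\le v/\tau+\sqrt{2/\theta}$. Now~\eqref{e:eta}, \eqref{e:h} and Young's inequality give $\sqrt n\,\E\xi\ge cv^2-CM/\theta$. Multiply by $\theta$ and add~\eqref{e:off}.
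\end{proof}

\begin{lem}\label{l:short}
Every admissible $Q$ satisfies $Q[(\sqrt n-a)_+^2]\le CM$.
\end{lem}

\begin{proof}
With $W\sim\gamma$, put
\[
\varepsilon_1^2=\E_W\|m(X'+\tau W)-X'\|^2,\qquad \varepsilon_2=\|m(X+\tau Z)-X\| .
\]
Admissibility gives $Q[\varepsilon_i^2]\le M$. The map $m$ is monotone, since its Jacobian is a conditional covariance matrix divided by $\tau^2$. Apply monotonicity at $X'+\tau W$ and $X+\tau Z$, and average over $W$:
\[
0\le\ip{V}{V-\tau Z}+\varepsilon_1\big(\|V-\tau Z\|+\tau\sqrt n\big)+\varepsilon_2\|V-\tau Z\|.
\]
Suppose that $a<\|Z\|$ and $\|Z\|\ge\sqrt n/2$. Then $\ip VZ>0$, so
\[
\ip{V}{V-\tau Z}\le a^2-\|Z\|^2\le-\|Z\|(\|Z\|-a).
\]
Also $\|V-\tau Z\|\le\tau\|Z\|$. Hence $\|Z\|-a\le3\tau\varepsilon_1+\tau\varepsilon_2$. In all cases, therefore,
\[
(\sqrt n-a)_+\le3\tau\varepsilon_1+\tau\varepsilon_2+2\big|\|Z\|-\sqrt n\big|.
\]
Square and integrate.
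\end{proof}

\subsection{Proof for Proposition~\ref{p:main}}

\begin{proof}
\emph{Step 1: The transport plan.} Since $\log(1+e^u)\ge\max(u,0)$,
\begin{equation}\label{e:coerc}
|d(0)|\le\mathcal R(d)+\delta(\E\|X\|+\E\|Y\|).
\end{equation}
For critics we may take $d(0)=0$. By the Arzel\`a--Ascoli theorem and dominated convergence, every minimizing sequence has a subsequence converging to a minimizer, locally uniformly and in $L^2(q)$.

Fix a minimizer $d$, and put
\[
\psi=d/\delta,\qquad\beta=-\psi,\qquad s(u)=1/(1+e^{\delta u}).
\]
The function $s$ is decreasing and $\log s$ is $\delta$-Lipschitz. For a classifier, the first-order condition for~\eqref{e:ce} says that $\psi$ maximizes
\[
f\mapsto\int f\,s(\psi)\,dq-\int f\,s(\beta)\,dp
\]
over $1$-Lipschitz $f$. Adding constants to $f$ shows that $s(\psi)q$ and $s(\beta)p$ have the same mass $\mu\le1$. By Kantorovich--Rubinstein duality~\cite{villani}, they have a coupling on which
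\begin{equation}\label{e:ray}
\psi(Y)+\beta(X')=\|Y-X'\|=a .
\end{equation}
Glue it along $Y$ to the measure $s(\psi(x+z))\,dp(x)\,d\gamma(z)$. This gives an admissible $Q$. For a critic, the same construction applies with both weights equal to one.

\emph{Step 2: The error along the plan.} Define $\mathcal E\ge0$ by
\[
\mathcal E^2=\|Z\|^2-2\sqrt n\ip{Z}{\nabla\psi(Y)}+n .
\]
Then $\|Z-\sqrt n\nabla\psi(Y)\|\le\mathcal E\le\|Z\|+\sqrt n$. We will prove the stated bounds for $\E\mathcal E^2$, which is at least $\Err(d)$.

If $a>0$, then~\eqref{e:ray} makes $\psi$ affine with slope one on the segment from $X'$ to $Y$. Consequently, $Q$-almost everywhere,
\begin{equation}\label{e:grad}
Z-V=a\nabla\psi(Y),\qquad\text{with }\|\nabla\psi(Y)\|=1\text{ if }a>0 .
\end{equation}
For $a>0$ this gives $\mathcal E\le\|V\|+|a-\sqrt n|\le2\|V\|+|\|Z\|-\sqrt n|$. The last bound also holds for $a=0$, where $V=Z$. Together with $\mathcal E\le2\sqrt n+|\|Z\|-\sqrt n|$, it yields
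\begin{equation}\label{e:QE}
Q[\mathcal E^2]\le8\Lambda+4 .
\end{equation}

By~\eqref{e:ray}, $\xi=\psi(Y)-\|Z\|+r-\bar\psi(X')$. For a critic, $(X,Z)\sim p\otimes\gamma$ and $X'\sim p$ under $Q$, so $Q[\xi]=0$. Lemma~\ref{l:growth} and~\eqref{e:QE} prove~\eqref{e:critic}.

From now on $d$ is a classifier. If $\delta>1$, then $\E\mathcal E^2\le4n\le4\kappa^2\le Ce^{\kappa/2}$. So assume $\delta\le1$.

\emph{Step 3: The averaged logit.} Define $\alpha(x)$ by $s(\alpha(x))=\E\,s(\psi(x+Z))$. The $X$-marginal of $Q$ is then $s(\alpha)p$.

For fixed $x$, put $T=\delta\psi(x+Z)$ and $w=1/(1+e^T)$. An increasing and a decreasing function of $T$ are negatively correlated, so
\[
e^{\delta\alpha(x)}=\frac{\E[e^Tw]}{\E w}\le\E e^T,\qquad
e^{-\delta\alpha(x)}=\frac{\E[e^{-T}(1-w)]}{\E[1-w]}\le\E e^{-T}.
\]
By (G2), $|\alpha-\bar\psi|\le\delta/2$, and hence
\begin{equation}\label{e:conc}
\E|\psi(x+Z)-\alpha(x)|^2\le2\quad\text{for every }x .
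\end{equation}
Put $\rho=\sqrt n/2+\delta/4$ and $t=\alpha-\rho$. Then $\alpha+\beta\le2\rho$, and
\[
\xi=t(X)-t(X')+\varphi,\qquad|\varphi|\le|f_X(Z)|+\delta,
\]
where $f_x(z)=\psi(x+z)-\|z\|-\bar\psi(x)+r$.

\emph{Step 4: The remainder $\varphi$.} Let $w_x(z)=s(\psi(x+z))$. Let $c_x$ be the mean of $f_x$ under the probability measure proportional to $\sqrt{w_x}\,\gamma$. The function $f_x$ is $2$-Lipschitz and has $\gamma$-mean zero, so (G3) gives $|c_x|\le\delta$.

Apply the Poincar\'e inequality to the centered function $(f_x-c_x)\sqrt{w_x}$. Since $\|\nabla\sqrt{w_x}\|\le\sqrt{w_x}/2$, we obtain
\[
\int(f_x-c_x)^2w_x\,d\gamma\le4\int\|\nabla f_x\|^2w_x\,d\gamma .
\]
Moreover, $\sqrt n\|\nabla f_X(Z)\|\le\mathcal E+|\|Z\|-\sqrt n|$. By~\eqref{e:QE} and Cauchy--Schwarz,
\[
\sqrt n\,Q[|\varphi|]\le C\sqrt{\mu(\Lambda+1)}+2\kappa\mu .
\]
By~\eqref{e:ray}, at least one of $\psi(Y)\ge\sqrt n/4$, $\beta(X')\ge\sqrt n/4$ and $a<\sqrt n/2$ holds. The first two events each have $Q$-mass at most $e^{-\kappa/4}$. The third has mass at most $CM/n$ by Lemma~\ref{l:short}. As $\kappa\le\sqrt n$, it follows that $(1+\kappa)\mu\le CM$. Therefore
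\begin{equation}\label{e:phi}
\sqrt n\,Q[|\varphi|]\le CB,\qquad B:=M+\sqrt{M\Lambda/(1+\kappa)} .
\end{equation}

\emph{Step 5: Balance above the level $\rho$.} Let $H=t\,(s(\alpha)-s(\beta))$, so that $Q[t(X)-t(X')]=\int H\,dp$. Where $t\ge0$ we have $\beta\le\rho\le\alpha$, and so $H\le0$. Put
\[
A=\{t(X')\ge0\},\qquad I=-\int_{\{t\ge0\}}H\,dp\ge0,\qquad J=Q[t_+(X);A^c]\ge0 .
\]
Then
\[
-I=Q[t_+(X)-t_+(X')]\ge Q[\xi-\varphi;A]+J .
\]
Apply Lemma~\ref{l:growth} to the restriction $Q|_A$, and use~\eqref{e:phi}. This gives
\begin{equation}\label{e:IJ}
I+J\le CB/\sqrt n .
\end{equation}

\emph{Step 6: Balance below the level $\rho$.} The function $H$ is positive only on $\Omega=\{\beta<\alpha<\rho\}$. Let $\omega(u)=u\min(1,\delta u)$, which is nondecreasing and $2$-Lipschitz on $[0,\infty)$. On $\Omega$ we have $s(\alpha)/s(\beta)\ge1-\delta(\alpha-\beta)$, so $H\le s(\beta)\,\omega(\rho-\beta)$. By~\eqref{e:ray},
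\[
\rho-\beta(X')\le t_+(X)+\chi,\qquad\chi:=(2\rho-a)_++|\psi(Y)-\alpha(X)| .
\]
Lemma~\ref{l:short} and~\eqref{e:conc} give $Q[\chi^2]\le CM$. Since $\{X'\in\Omega\}\subset A^c$,
\[
\int H\,dp\le Q[\omega(\rho-\beta(X'));X'\in\Omega]\le2J+\delta Q[\chi^2]\le2J+C\delta M .
\]
Combining this with~\eqref{e:phi}, \eqref{e:IJ} and Lemma~\ref{l:growth}, we find
\[
\Lambda\le C(1+\kappa)M+C\sqrt{M\Lambda/(1+\kappa)} .
\]
As $\Lambda$ is finite, we conclude that
\begin{equation}\label{e:done}
\Lambda\le C(1+\kappa)M,\qquad B\le CM,\qquad I\le CM/\sqrt n .
\end{equation}

\emph{Step 7: Removing the weights.} Note that $s(\rho)\ge ce^{-\kappa/2}$. We bound $\E\mathcal E^2$ under $p\otimes\gamma$ on three events that cover the space.

On $\{t\ge1/\delta\}$ we have $s(\beta)\ge s(\rho)$ and $s(\alpha)\le2s(\rho)/(1+e)$. Hence $-H\ge s(\rho)/(3\delta)$, and this set has $p$-measure at most $3\delta I/s(\rho)$. Since $\E[\mathcal E^2\mid X]\le4n$, the event $\{t(X)\ge1/\delta\}$ contributes at most $C\kappa e^{\kappa/2}M$.

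The event $\{\psi(Y)-\alpha(X)\ge1/\delta\}$ has probability at most $2\delta^2$ by~\eqref{e:conc}. Since $\mathcal E^2\le8n+2(\|Z\|-\sqrt n)^2$, it contributes at most $16\kappa^2+4\le Ce^{\kappa/2}$.

Outside these two events, $\psi(Y)\le\rho+2/\delta$, so $s(\psi(Y))\ge e^{-2}s(\rho)$. The contribution is at most $e^2Q[\mathcal E^2]/s(\rho)$. By~\eqref{e:QE} and~\eqref{e:done}, this is at most $C(1+\kappa)e^{\kappa/2}M$. Adding the three contributions proves~\eqref{e:main}.
\end{proof}

\subsection{Proof for Proposition~\ref{p:net}}

\begin{proof}
Let $\hat\psi=\hat d/\delta$ and $f=\psi-\hat\psi$. Since $\|\nabla\hat\psi\|\le1$, expanding the square gives
\[
\Err(\hat d)\le\E\mathcal E^2+2\sqrt n\,\E\ip{Z}{\nabla f(Y)} .
\]
The preceding proof shows that $\E\mathcal E^2\le\mathcal B$. Gaussian integration by parts gives
\[
\E\ip{Z}{\nabla f(Y)}=\E[(\|Z\|^2-n)f(Y)]\le\sqrt{2n}\,\|f\|_{L^2(q)} .
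\]
This proves the first claim. The second follows from the compactness in Step~1.

For the last claim, both loss integrands are $\delta$-Lipschitz in the image. The empirical and population losses therefore differ by at most $\delta(W_1(p_k,p)+W_1(q_k,q))$, uniformly in $d$, where $p_k,q_k$ are the empirical measures. This tends to zero almost surely. By the density theorem~\cite{goujon,murari} and dominated convergence, the infimum of the population loss over the networks equals its minimum over all $\delta$-Lipschitz functions. So $(d_k)$ is almost surely a minimizing sequence.
\end{proof}

\subsection{Proof for Proposition~\ref{p:kappa}}

\begin{proof}
Let $p_1=10e^{-\kappa/2}<1/2$ and $p_0=1-p_1$. Let $X=0$ with probability $p_0$ (class $0$), and $X\sim N(\sqrt n\,e_1/4,I)$ with probability $p_1$ (class $1$). Here $e_1$ is the first coordinate vector. Then $\E\|X\|^2=17p_1n/16\le11e^{-\kappa/2}n$.

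Take any sequence of optimal classifiers as $n\to\infty$, with the measures $Q$ of Step~1. By~\eqref{e:coerc}, $\psi(0)=O(\sqrt n)$. By (G2), every subsequence has a further subsequence along which, conditionally on class $i$,
\[
\psi(Y)/\sqrt n\to\alpha_i,\qquad-\psi(X)/\sqrt n\to\beta_i
\]
in probability, for some constants $\alpha_i,\beta_i$. We may also assume that the $Q$-mass of $\{X\text{ in class }i,\ X'\text{ in class }j\}$ converges to some $\pi_{ij}$. With $S(u)=1/(1+e^{\kappa u})$,
\[
\pi_{i0}+\pi_{i1}=p_iS(\alpha_i),\qquad\pi_{0j}+\pi_{1j}=p_jS(\beta_j).
\]
The clean law of class $1$ is a translate of the noisy law of class $0$, so the Lipschitz bound gives $\alpha_0+\beta_1\le1/4$.

By admissibility, events for $(X,Z)$ or for $X'$ that have vanishing probability also have vanishing $Q$-mass. Comparing norms, in the last $n-1$ coordinates for the third case, we obtain from~\eqref{e:ray}
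\[
\pi_{00}>0\Rightarrow\alpha_0+\beta_0=1,\qquad
\pi_{10}>0\Rightarrow\alpha_1+\beta_0\ge\sqrt2,\qquad
\pi_{11}>0\Rightarrow\alpha_1+\beta_1\ge\sqrt2-1 .
\]

Suppose that $\pi_{01}\le\pi_{00}$. Then $\alpha_0+\beta_0=1$ and $S(\alpha_0)\le2S(\beta_0)$. One of $\alpha_0,\beta_0$ is at least $1/2$, so $S(\alpha_0)\le2e^{-\kappa/2}<S(1/4)$. Hence $\alpha_0>1/4$, $\beta_0<3/4$ and $\beta_1<0$. One of $\pi_{10},\pi_{11}$ is positive, so $\alpha_1\ge\sqrt2-1$ and $S(\alpha_1)<1/4$. This gives the contradiction
\[
p_1/2\le p_1S(\beta_1)=\pi_{01}+\pi_{11}\le S(\alpha_0)+p_1S(\alpha_1)\le p_1/5+p_1/4 .
\]

Therefore $\pi_{01}>p_0S(\alpha_0)/2$. On pairs of type $(0,1)$, we have $a/\sqrt n\to\alpha_0+\beta_1\le1/4$, while the first coordinate of $(Y-X')/\sqrt n$ tends to $-1/4$. By~\eqref{e:grad}, $\nabla\psi(Y)\to-e_1$ on these pairs, in $Q$-measure.

The weight $s(\psi(Y))$ tends to the constant $S(\alpha_0)$ on class $0$. So for every $\varepsilon>0$, the event $\{\|\nabla\psi(Y)+e_1\|\le\varepsilon\}$ has probability at least $p_0/2-o(1)$ under $p\otimes\gamma$. Finally, $Z$ has length $(1+o(1))\sqrt n$ and is asymptotically orthogonal to $e_1$. Thus $\liminf\Err_*(d)/n\ge p_0/2\ge1/4$.
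\end{proof}

\subsection{Proof for Proposition~\ref{p:two}}

\begin{proof}
Choose $\tau'$ with $\max(\tau,1)<\tau'<2$. Then choose $\varepsilon\in(0,1/2)$ with
\[
\varepsilon+\tau/\tau'<1,\qquad\tau'<2\sqrt{1-\varepsilon}.
\]
Put $b=\varepsilon/2$ and $K=\lfloor\exp(b^2n/(2\tau'^2))\rfloor$. There are unit vectors $u_1,\dots,u_K$ with $\ip{u_i}{u_j}\le\varepsilon$ for $i\ne j$. Indeed, normalized random sign vectors fail with probability at most $K^2e^{-\varepsilon^2n/2}<1$. Let $p$ give mass $1/2$ to the origin and mass $1/(2K)$ to each $x_j=b\sqrt n\,u_j$.

\emph{The Bayes error vanishes.} Fix $\lambda$ strictly between $\varepsilon+\tau/\tau'$ and $1$. Note that $\sqrt{2\log K}\le b\sqrt n/\tau'$. By Gaussian tails and a union bound, outside an event of exponentially small probability, $\ip{X+\tau Z}{u_j}>\lambda b\sqrt n$ holds exactly when $X=x_j$, simultaneously for all $j$. The support has diameter $O(\sqrt n)$, so $\mmse(\tau)\to0$.

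\emph{The classifier error does not.} Suppose that $\Err_*(d)/n\to0$ along a subsequence. Then the angle between the lines spanned by $Z$ and $\nabla\psi(Y)$ tends to zero in probability. By~\eqref{e:grad}, the distance from $V$ to the line $\R Z$ is $o(\sqrt n)$ in $Q$-measure.

A nonzero $V$ has length at least $b\sqrt n$ and takes at most $(K+1)^2$ values. By a union bound, with probability tending to one, every such value has $|\ip ZV|\le\|Z\|\|V\|/2$. Hence $Q(V\ne0)\to0$.

It follows that the marginals $s(\alpha)p$ and $s(\beta)p$ differ by $o(1)$ in total variation. By~\eqref{e:ray} and~\eqref{e:conc}, also $(\alpha(X)+\beta(X))/\sqrt n\to1$ in $Q$-measure. By~\eqref{e:coerc}, $\alpha/\sqrt n$ and $\beta/\sqrt n$ are uniformly bounded on the support of $p$. On bounded intervals, the function $u\mapsto1/(1+e^{\kappa u})$ and the absolute value of its derivative are bounded away from zero. Therefore
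\[
\alpha/\sqrt n\to1/2,\qquad\beta/\sqrt n\to1/2\qquad\text{in $p$-probability.}
\]

The origin has mass $1/2$, so $\psi(Z)/\sqrt n\to1/2$ in probability. There is also a deterministic set $\mathcal J$ of at least $K/2$ indices on which $\psi(x_j)/\sqrt n\to-1/2$ uniformly. As $\psi$ is $1$-Lipschitz,
\begin{equation}\label{e:far}
\min_{j\in\mathcal J}\|Z-x_j\|\ge(1-o(1))\sqrt n\quad\text{in probability.}
\end{equation}

On the other hand, $\|u_i-u_j\|^2\ge2(1-\varepsilon)$ for $i\ne j$. The Sudakov--Fernique comparison~\cite{vershynin} with independent Gaussians of variance $1-\varepsilon$, followed by (G2), gives
\[
\max_{j\in\mathcal J}\ip{Z}{u_j}\ge\big(\sqrt{1-\varepsilon}\,b/\tau'-o(1)\big)\sqrt n
\]
in probability. Thus
\[
\frac1n\min_{j\in\mathcal J}\|Z-x_j\|^2\le1-b^2\Big(\frac{2\sqrt{1-\varepsilon}}{\tau'}-1\Big)+o(1),
\]
which contradicts~\eqref{e:far}.
\end{proof}

\begin{thebibliography}{99}
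\bibitem{gdc} R.~Liu, Z.~Liu, P.~Mu, X.~Fan, and Z.~Luo, ``Optimization-inspired learning with architecture augmentations and control mechanisms for low-level vision,'' arXiv:2012.05435.
\bibitem{lunz} S.~Lunz, O.~\"Oktem, and C.-B.~Sch\"onlieb, ``Adversarial regularizers in inverse problems,'' in \emph{NeurIPS}, 2018.
\bibitem{milne} T.~Milne, \'E.~Bilocq, and A.~Nachman, ``A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications,'' arXiv:2211.00820.
\bibitem{li} L.~Li, J.~Pan, W.-S.~Lai, C.~Gao, N.~Sang, and M.-H.~Yang, ``Learning a discriminative prior for blind image deblurring,'' in \emph{CVPR}, 2018.
\bibitem{wang} W.~Wang, F.~Wen, Z.~Yan, and P.~Liu, ``Optimal transport for unsupervised denoising learning,'' arXiv:2108.02574.
\bibitem{sub} ``Information, estimation and the sub-Gaussian comparison theorem,'' arXiv:2612.31552.
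\bibitem{int} ``Integrated minimum mean-square error and entropic optimal transport,'' arXiv:2612.49174.
\bibitem{sn} T.~Miyato, T.~Kataoka, M.~Koyama, and Y.~Yoshida, ``Spectral normalization for generative adversarial networks,'' in \emph{ICLR}, 2018.
\bibitem{goujon} A.~Goujon, ``Universality of certifiably 1-Lipschitz ReLU networks,'' arXiv:2611.37762.
\bibitem{murari} D.~Murari, T.~Furuya, and C.-B.~Sch\"onlieb, ``Universal approximation by 1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560.
\bibitem{farnia} F.~Farnia and D.~Tse, ``A convex duality framework for GANs,'' in \emph{NeurIPS}, 2018.
\bibitem{birrell} J.~Birrell, P.~Dupuis, M.~A.~Katsoulakis, Y.~Pantazis, and L.~Rey-Bellet, ``$(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
\bibitem{talagrand} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
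\bibitem{blau} Y.~Blau and T.~Michaeli, ``The perception-distortion tradeoff,'' in \emph{CVPR}, 2018.
\bibitem{dj} D.~L.~Donoho and I.~M.~Johnstone, ``Ideal spatial adaptation by wavelet shrinkage,'' \emph{Biometrika}, vol.~81, 1994.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{villani} C.~Villani, \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
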